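# On the Undecidability of Bounded-Time Verification of Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that exact verification of Neural ODEs is undecidable even when the initial set is the unit ball and the time horizon is one. For networks of a fixed size, with one hidden ELU layer and rational weights, no algorithm decides whether a random trajectory reaches a fixed half-space with probability at most $\gamma$. No algorithm decides whether the reachset has a larger volume than the initial ball. We prove corresponding results for autonomous polynomial vector fields. For networks with bounded inputs, worst-case safety is undecidable for tanh and for every other smooth, Lipschitz, non-polynomial activation. The main construction simulates no machine. Each trajectory evaluates finitely many theta functions, and the average over the initial ball counts the solutions of a Diophantine equation.

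## Introduction

A Neural ODE (Chen et al. 2018) is a differential equation whose vector field is a neural network. Verifying one means deciding what its trajectories can do, or how likely they are to do it, when the initial state is uncertain.

Verification tools make this task finite by bounding both the initial set and the time horizon. They also accept a tolerance. Stochastic Lagrangian Reachability (SLR) (Gruenbacher et al. 2021) and GoTube (Gruenbacher et al. 2022) bound the radius of a reachset up to a factor $\mu>1$. The $\delta$-decision procedures of Gao, Avigad, and Clarke (2012) may perturb the property by $\delta$. ProbReach (Shmarov and Zuliani 2015) encloses a failure probability in an interval. The decidability result for SLR is of this approximate kind, since its iteration bound diverges as $\mu\to1$.

Is the tolerance necessary? The usual undecidability proofs do not say. They rely on unbounded time or states, on singular or non-analytic equations, or on unboundedly many discrete jumps. An analytic flow on a compact set, run for one unit of time, has none of these features. One could therefore hope that a sufficiently small tolerance, computed from the weights, always gives the exact answer.

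We prove that this hope is false. To our knowledge, these are the first undecidability results for nonsingular polynomial flows, or for Lipschitz Neural ODEs with standard activations, with a compact initial set and a bounded horizon.

**Summary of results.** In every verification problem below, the initial set is the unit ball, the horizon is $[0,1]$, and the size of the system is fixed. Only the rational weights vary.

- It is undecidable whether the integral over a cube of a function defined by polynomial differential equations vanishes (Theorem 1).
- Stochastic safety and comparison of reachset volumes are undecidable for ELU networks with one hidden layer (Theorem 2).
- Failure probabilities at the final time and reachset volumes are also undecidable for autonomous polynomial fields (Theorem 3).
- Worst-case safety under bounded inputs is undecidable for tanh, sigmoid, softplus, GELU, SiLU and ELU networks (Theorem 4).
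- No randomized verifier and no proof system is complete for these problems, and no computable tolerance makes stochastic verification exact (Corollary 1).

We do not settle worst-case safety *without* inputs, the setting of SLR at $\mu=1$.

## Related Work

**Bounded-time verification.** For linear ODEs, bounded-time reachability of a hyperplane is decidable under Schanuel's conjecture (Chonev, Ouaknine, and Worrell 2016). For polynomial ODEs, Platzer and Qian (2024) give a complete proof system for open safety properties of compact initial-value problems. Liu et al. (2026) prove sample lower bounds for approximating reachsets that are exponential in the dimension and the horizon.

**Undecidability for continuous systems.** Polynomial ODEs simulate Turing machines over unbounded time (Graça, Campagnolo, and Buescu 2008). Their stability was recently shown to be undecidable (Korda 2026; Shevchenko, Liu, and Liu 2026). The classical reductions from Hilbert's tenth problem to analysis use unbounded unknowns or singular equations (Richardson 1968; Adler 1969; Denef and Lipshitz 1989). Table 1 places our results among the closest dynamical ones.

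| Result | Model | Question | Bounded horizon |
|---|---|---|---|
| Graça, Campagnolo, and Buescu (2008) | polynomial ODE | reachability | no |
| Korda (2026); Shevchenko, Liu, and Liu (2026) | polynomial ODE | stability | no |
| Bournez, Cohen, and Wurm (2026) | discretized Neural ODE | reachability | no |
| Brihaye et al. (2011) | hybrid automaton | reachability | yes, with unboundedly many jumps |
| **Theorems 2 and 3** | Neural or polynomial ODE | probability, volume | **yes** |
| **Theorem 4** | Neural ODE with inputs | reachability | **yes** |

*Table 1: Undecidability results for dynamical systems.*

**Techniques used here.** Counting integer solutions by integrating theta functions is the starting point of the Hardy–Littlewood circle method. Polynomial differential equations for theta functions go back to Jacobi, Halphen and Chazy; see Buchstaber and Bunkova (2012) for the link with the heat equation. Our normalization at the square lattice is the one studied by Romik (2020).

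Writing polynomial ODEs in logarithmic coordinates is standard for Lotka–Volterra systems (Brenig 1988). Theorem 4 uses the classical test for integers by a periodic oscillator (Matiyasevich 1993, Ch. 9) and the finite-difference networks described by Pinkus (1999). Our contribution is to carry out these encodings with rational data, on a compact set and in unit time.

## Setup

**Neural ODE.** We consider systems
$$\partial_t x=f(x,x(0),u),\qquad f(z)=Cz+c+W\sigma(Az+b),\qquad t\in[0,1].\tag{1}$$
All weights are rational, and the activation $\sigma$ is globally Lipschitz and acts coordinatewise. We call any function of the form of $f$ a *network*, and the number of rows of $A$ its *width*. The input $u$ is measurable, with $\|u(t)\|\le1$. A system without an input is *closed*.

As in SLR, the field may read $x(0)$. Equivalently, one can store $x(0)$ in constant coordinates and start the others at zero, as in an augmented Neural ODE (Dupont, Doucet, and Teh 2019). The ELU activation (Clevert, Unterthiner, and Hochreiter 2016) is $e^z-1$ for $z\le0$ and $z$ for $z\ge0$.

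**Reachset and safety.** The initial state $X=x(0)$ lies in the closed Euclidean unit ball $\mathcal B_0\subset\mathbb R^n$. For a closed system, let $\chi(X)=x(1)$, so that $\chi(\mathcal B_0)$ is the exact reachset. A trajectory *fails* if $x_1(t)>2$ for some $t\in[0,1]$. Probabilities and expectations refer to a uniformly distributed $X\in\mathcal B_0$.

**Definition 1 (Verification problems).** Fix a rational $\gamma\in(0,1)$.

- *Stochastic safety:* does a given closed system satisfy $\Pr(\text{failure})\le\gamma$?
- *Reachset volume:* does a given closed system satisfy $\operatorname{Vol}\chi(\mathcal B_0)\le\operatorname{Vol}\mathcal B_0$?
- *Worst-case safety:* is failure impossible for every initial state and every input?

The probability here is over the initial state, as in ProbReach. The confidence of SLR refers to the verifier's own random choices, which we treat in Corollary 1.

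**Families.** A *fixed-size family* is a sequence of systems indexed by $N\in\mathbb N$. Its coefficients are computable from $N$, and its dimension and its width (or degree) are bounded independently of $N$.

Throughout, $S\subseteq\mathbb N$ is an arbitrary recursively enumerable set. The Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993) gives an integer polynomial $Q$ such that
$$N\in S\iff Q(N,m)=0\text{ for some integer vector }m.\tag{2}$$

**Definition 2 (Chain).** Let $D=[0,1]^{1+r}$, with coordinates $(s_0,s)$. A *chain* of length $d$ is a $C^1$ map $Y:D\to\mathbb C^d$ such that
$$Y(0)\in\mathbb Q(i)^d,\qquad \partial_jY=P_j(Y)\quad(0\le j\le r),$$
where the $P_j$ are polynomial maps over $\mathbb Q(i)$. A function is *generable* if it is a polynomial over $\mathbb Q(i)$ in the entries of a chain.

These are the functions of the general purpose analog computer (Bournez, Graça, and Pouly 2017), restricted to rational data. Along a polynomial path, a chain solves a polynomial ODE.

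## Main Results

We first encode membership in $S$ by an integral, and then express that integral as a failure probability and as a reachset volume. A separate construction handles inputs. Complete proofs of the four theorems are in the Appendix.

### Counting Solutions with an Integral

**Theorem 1 (Undecidable Integrals).** *There are integers $r,d$ and chains $Y_N$ of length $d$ on $[0,1]^{1+r}$, with first entry $H_N$, such that:*

1. *The $Y_N$ are bounded uniformly in $N$, and $Y_N(0)$ does not depend on $N$. Their defining polynomials are $P_j+NP_j'$, for fixed $P_j,P_j'$.*
2. *$H_N(s_0,s)$ is symmetric in $s_1,\dots,s_r$.*
3. *The number $I_N=\int_{[0,1]^r}H_N(1,s)\,ds$ is zero if $N\notin S$, and is real and positive if $N\in S$.*

*Proof sketch:* Consider
$$\vartheta(a,b)=\frac1Z\sum_{m\in\mathbb Z}e^{-\pi m^2}e^{2\pi i(ma+m^2b)},\qquad Z=\sum_{m\in\mathbb Z}e^{-\pi m^2}.\tag{3}$$
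Its Fourier coefficients are positive on the graph of integer squaring and zero elsewhere. Integrating a product of such functions imposes linear equations on integers and their squares, which is enough to express (2). After a change of variables, $\vartheta$ is obtained from a system of seven polynomial equations with integer initial values. The extra coordinate $s_0$ computes the two transcendental constants in that change of variables.

Kontsevich and Zagier (2001) conjecture that all identities between integrals of algebraic functions follow from a few rules of calculus. By Theorem 1, no effective set of rules can do this for integrands defined by polynomial differential equations.

### Stochastic Safety and Reachset Volume

**Theorem 2 (Neural ODEs).** *For each rational $\gamma\in(0,1)$, there are constants $c_1,c_2>0$ and two fixed-size families of closed ELU Neural ODEs that satisfy, respectively,*
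$$\Pr(\text{failure})=\gamma+c_1I_N,\qquad \operatorname{Vol}\chi(\mathcal B_0)=(1+c_2I_N)\operatorname{Vol}\mathcal B_0 .$$

*Proof sketch:* A polynomial change of variables turns $I_N$ into an average over the ball. In logarithmic coordinates, the ODE for the integrand is a sum of exponentials. One additional state makes every exponent nonpositive, so ELU units evaluate the sum exactly. For safety, we compare the integrand with an independent uniform variable. For volume, we use it to stretch one coordinate.

### Autonomous Polynomial Fields

The next result uses neither access to $x(0)$ nor a piecewise-defined activation. Every coordinate of the initial state is random, including the auxiliary ones.

**Theorem 3 (Polynomial Flows).** *For each rational $\gamma\in(0,1)$, there are constants $c_3,c_4>0$, a fixed-size family of rational polynomial systems $\partial_tx=f_N(x)$, and rational cubic polynomials $F_N$ computable from $N$, with the following properties. Every solution starting in $\mathcal B_0$ exists on $[0,1]$, and*
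$$\Pr\big(F_N(\chi(X))>0\big)=\gamma+c_3I_N,\qquad \operatorname{Vol}\chi(\mathcal B_0)=(1+c_4I_N)\operatorname{Vol}\mathcal B_0 .$$

*Proof sketch:* The final values of the auxiliary variables depend holomorphically on their initial values. By the mean value property, the errors in their initialization cancel exactly on average. Two further coordinates prescribe the Jacobian determinant of the flow.

The theorem also applies to architectures that represent polynomials exactly, such as deep networks with product units or squared-ReLU activations.

### Worst-Case Safety under Bounded Inputs

**Theorem 4 (Bounded Inputs).** *Let $\sigma$ be Lipschitz, and suppose that on some open interval it is $C^\infty$ and not a polynomial. There is a fixed-size family of systems (1) with activation $\sigma$ such that the $N$-th system has a failing trajectory if and only if $N\in S$.*

*Proof sketch:* A bounded input can drive an oscillator at any frequency, provided the amplitude is small. The network penalizes departures from harmonic motion, from periodicity, and from the equation $Q=0$. It also offers a small reward, which can exceed the penalties only near an integer solution.

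### Consequences for Verification Tools

**Corollary 1.** *For the classes of systems and properties in Theorems 2–4:*

1. *Verification is undecidable, even by a randomized algorithm that must answer correctly only with probability greater than $1/2$.*
2. *No sound proof system with recursively enumerable theorems proves all the positive instances.*
3. *In Theorem 2, let $S$ be undecidable. For every computable $\varepsilon:\mathbb N\to\mathbb Q_{>0}$, there is an $N$ with $\gamma<\Pr(\text{failure})<\gamma+\varepsilon(N)$.*

*Proof.* For parts 1 and 2, let $S$ be the halting set. The positive instances in each family are those with $N\notin S$, and this set is not recursively enumerable. A randomized algorithm could be made deterministic by enumerating its finite runs until one answer has accumulated probability greater than $1/2$.

For part 3, the series (9) in the Appendix computes $I_N$ to any precision. A computable lower bound on its nonzero values would therefore decide $S$. ∎

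## Conclusions and Future Work

Bounding the horizon and the initial set does not make exact verification of Neural ODEs decidable. Failure probabilities, reachset volumes and safety under bounded inputs each encode every recursively enumerable set. These results concern exact thresholds, so they leave approximate guarantees such as those of SLR intact.

Worst-case safety of closed systems remains open. Our first construction needs a multiple integral and our second needs an input, and that problem supplies neither. We also do not know whether Theorem 2 holds for tanh or ReLU, because its proof requires an exact embedding of polynomial dynamics.

## Appendix

Each reduction uses finitely many rational constants that depend only on $S$, $\gamma$ and $\sigma$. These are built into the algorithm that produces the family.

### Proof of Theorem 1 (Undecidable Integrals)

Concatenating chains gives a chain. Hence the generable functions form a $\mathbb Q(i)$-algebra that contains the coordinates and is closed under differentiation. If $g$ is generable, each of the following can be appended to its chain, as one sees by differentiating:

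- $1/g$, if $g$ has no zero;
- a continuous branch of $g^{-1/2}$, if $g$ has no zero and the branch is rational at the origin;
- $e^g$, if $g(0)=0$;
- $\int_0^{s_0}g$, if $g$ depends only on $s_0$.

Let $\Theta(z,\tau)=\sum_m e^{\pi im^2\tau+2\pi imz}$ and $\varpi=2\int_0^1(1-t^4)^{-1/2}dt$. We use four classical facts (Whittaker and Watson 1927, Chs. 20–22).

- **(F1)** The Weierstrass function of any lattice satisfies $\wp'^2=4\wp^3-g_2\wp-g_3$.
- **(F2)** The function $\partial_z^2\log\Theta(z,\tau)+\wp(z-\tfrac{1+\tau}2;\mathbb Z+\tau\mathbb Z)$ is constant in $z$.
- **(F3)** $\Theta(iz,i)=e^{\pi z^2}\Theta(z,i)$.
- **(F4)** The lattice $\varpi\mathbb Z[i]$ has $g_2=4$, $g_3=0$ and $\wp(\varpi\tfrac{1+i}2)=0$.

**Lemma 1 (Constants).** *For every $\eta>0$, there are real generable functions $\tilde\pi(s_0)$ and $\tilde\varpi(s_0)$ that stay within $\eta$ of $\pi$ and $\varpi$ and equal them at $s_0=1$.*

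*Proof.* We have
$$\pi=\int_0^1\frac{4\,dt}{1+t^2},\qquad \varpi=\int_0^1\frac{4\,dt}{\sqrt{(2-t^2)(2-2t^2+t^4)}}.$$
The second formula comes from the substitution $t\mapsto1-t^2$. Its radicand is positive on $[0,1]$ and equals $4$ at $0$. So each constant is $g(1)$ for a real generable function $g(s_0)$. Choose a rational polynomial $R$ within $\eta/2$ of $g$ on $[0,1]$, and take $g-R+R(1)$. ∎

**Lemma 2 (Theta Function).** *For integer linear forms $a(s),b(s)$, there is a generable $g$ with $g(1,s)=\vartheta(a(s),b(s))$.*

*Proof.* For complex $\xi,h$, put $\zeta=2\pi h/\varpi^2$. On $|\zeta|<1$, define
$$U(\xi,h)=\frac{(1-\zeta)^{-1/2}}{Z}\exp\!\Big(\frac{\pi\xi^2}{2\varpi^2(1-\zeta)}\Big)\,\Theta\Big(\frac{\xi}{\varpi(1-\zeta)},\,i\frac{1+\zeta}{1-\zeta}\Big).\tag{4}$$
The $m$-th term of this series is a constant multiple of
$$(1-\zeta)^{-1/2}\exp\frac{\pi(\xi/\varpi+2im)^2}{2(1-\zeta)},$$
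which is a translated heat kernel. The series converges locally uniformly, so $\partial_hU=\partial_\xi^2U$.

*A polynomial system.* On the open set $\Omega=\{|\zeta|<1,\ U\ne0\}$, let $p_j=\partial_\xi^j\log U$ for $j=1,2,3$. By (F2), for each $h$ the function $p_2$ is a constant minus a translated Weierstrass function. By (F1),
$$p_3^2=-4p_2^3+\alpha p_2^2+2\beta p_2+\kappa,\tag{5}$$
where $\alpha,\beta,\kappa$ depend only on $h$. They are holomorphic: locally, one solves for them at three points $\xi$ where $p_2$ takes distinct values.

The definitions and (5) give
$$\partial_\xi U=p_1U,\quad \partial_\xi p_1=p_2,\quad \partial_\xi p_2=p_3,\quad \partial_\xi p_3=-6p_2^2+\alpha p_2+\beta .$$
The heat equation says that $\partial_h\log U=p_2+p_1^2$. Write $\mathcal D=\partial_h-2p_1\partial_\xi$. Differentiating in $\xi$, we obtain
$$\begin{aligned}\partial_hU&=(p_2+p_1^2)U,& \partial_hp_1&=p_3+2p_1p_2,\\ \mathcal Dp_2&=-4p_2^2+\alpha p_2+\beta,& \mathcal Dp_3&=(\alpha-6p_2)p_3 .\end{aligned}$$
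Apply $\mathcal D$ to (5), and use (5) again to eliminate $p_3^2$. The terms of degrees four and three in $p_2$ cancel, leaving
$$\alpha'p_2^2+2\beta'p_2+\kappa'=-4\beta p_2^2-12\kappa p_2+2\alpha\kappa-2\beta^2 .$$
Since $p_2$ is not constant in $\xi$,
$$\alpha'=-4\beta,\qquad\beta'=-6\kappa,\qquad\kappa'=2\alpha\kappa-2\beta^2.\tag{6}$$
Thus both partial derivatives of $V=(U,p_1,p_2,p_3,\alpha,\beta,\kappa)$ are integer polynomials in $V$.

*Initial values.* By (F3), $U(i\xi,0)=U(\xi,0)$. Hence $U(\xi,0)=1+O(\xi^4)$, and $p_1,p_2,p_3$ vanish at the origin. By (F2) and (F4), it follows that
$$p_2(\xi,0)=-\wp\big(\xi-\varpi\tfrac{1+i}2;\varpi\mathbb Z[i]\big).$$
So $p_3^2=-4p_2^3+4p_2$ at $h=0$, and
$$V(0,0)=(1,0,0,0,0,2,0).$$

*Recovering $\vartheta$.* For real $a,b$, take $\zeta=-ib/(1-ib)$. Then $|\zeta|<1$, $(1-\zeta)^{-1}=1-ib$, and $i(1+\zeta)/(1-\zeta)=i+2b$. Equation (4) becomes
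$$\vartheta(a,b)=(1-ib)^{-1/2}\exp\!\Big(\frac{-\pi a^2}{2(1-ib)}\Big)\,U\Big(\frac{\varpi a}{1-ib},\,\frac{-i\varpi^2b}{2\pi(1-ib)}\Big).\tag{7}$$
The function $\vartheta$ has no real zero, because $2\sum_{m\ge1}e^{-\pi m^2}<1$. As $s$ ranges over $[0,1]^r$, the argument of $U$ in (7) therefore ranges over a compact subset of $\Omega$.

Replace the constants $\pi,\varpi$ displayed in (7) by $\tilde\pi(s_0),\tilde\varpi(s_0)$, keeping the function $U$ itself fixed.  If $\eta$ is small, the new argument stays in $\Omega$ throughout $D$. Its two components are generable and vanish at the origin. By the chain rule, the composition of $V$ with this argument is generable. The other two factors in (7) are generable by the rules above, and at $s_0=1$ the product is $\vartheta(a(s),b(s))$. ∎

*Completion of the proof.* Introduce a variable for $N$ and for each intermediate value in an evaluation of $Q$. Replace each product $z=xy$ by the two equations $w=x+y$ and $2z=w^2-x^2-y^2$. This gives fixed vectors $c,A_j,B_j\in\mathbb Z^r$ such that $N\in S$ if and only if
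$$c+\sum_{j=1}^k(m_jA_j+m_j^2B_j)=(N,0,\dots,0)\tag{8}$$
has a solution $m\in\mathbb Z^k$.

By Lemmas 1 and 2, there is a generable $G$ with
$$G(1,s)=e^{2\pi i\,c\cdot s}\prod_{j=1}^k\vartheta(A_j\cdot s,\,B_j\cdot s).$$
Let $H_N$ be the average of $e^{-2iN\tilde\pi(s_0)s_1}G(s_0,s)$ over all permutations of $s_1,\dots,s_r$. This gives property 2. Absolute convergence and orthogonality of characters give
$$I_N=Z^{-k}\sum_{m\text{ solves }(8)}e^{-\pi\|m\|^2},\tag{9}$$
which proves property 3.

For property 1, take one chain containing the coordinates, $\tilde\pi$ and all the permuted copies of $G$. Append the $r$ functions $e^{-2iN\tilde\pi s_j}$, which have modulus one, and put $H_N$ in front. The new derivatives are affine in $N$, and the values at the origin do not depend on $N$. ∎

### Proof of Theorem 2 (Neural ODEs)

For an even $n\ge2r$, let $K=n/2-r+1$ and define the polynomial $\lambda(a)=(1-(1-a)^K)/a$. For $v$ in the unit ball of $\mathbb R^{2r}$, put
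$$s_j(v)=\lambda(\|v\|^2)(v_1^2+\dots+v_{2j}^2),\qquad g_N(v)=\lambda(\|v\|^2)^{r-1}\operatorname{Re}H_N(1,s(v)).\tag{10}$$
Note that $s(v)\in[0,1]^r$ and $s(0)=0$.

**Lemma 3 (From Cube to Ball).** *If $v$ consists of $2r$ coordinates of a uniform point of $\mathcal B_0\subset\mathbb R^n$, then $\mathbb E\,g_N(v)=c_0I_N$, where $c_0>0$ does not depend on $N$.*

*Proof.* The density of $v$ is proportional to $(1-\|v\|^2)^{K-1}$. Put $\rho_j=v_{2j-1}^2+v_{2j}^2$ and $a=\sum_j\rho_j$. By polar coordinates in each plane, $\rho$ has density proportional to $(1-a)^{K-1}$ on the simplex $\{\rho\ge0,\ a\le1\}$.

The map $\rho\mapsto\lambda(a)\rho$ preserves rays and sends $a$ to $1-(1-a)^K$. It is thus a bijection of the simplex, with Jacobian determinant
$$\lambda^{r-1}(\lambda+a\lambda')=K\lambda(a)^{r-1}(1-a)^{K-1}.$$
Taking partial sums maps the simplex onto $\{0\le s_1\le\dots\le s_r\le1\}$ and preserves volume. So $\mathbb E\,g_N$ is a fixed positive multiple of the integral of $\operatorname{Re}H_N(1,\cdot)$ over this set. By symmetry, that integral is $I_N/r!$. ∎

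**Lemma 4 (Exact ELU Embedding).** *For $X$ in the unit ball of $\mathbb R^m$, put $E_0=e^{-1}$ and $E_j=e^{X_j-1}$. Let $P$ be a rational polynomial map, $R$ a rational polynomial, and $M$ a positive integer. Suppose that the solutions of*
$$\dot y=P(y,E),\qquad y(0)=y_0\in\mathbb Q^{d'},$$
*exist on $[0,1]$ and satisfy $\|y-y_0\|_\infty\le M/2$. Then there are ELU networks $\Phi,\Psi$ such that the solution of*
$$\dot\ell=\Phi(\ell,X),\qquad \ell(0)=0\in\mathbb R^{d'+2},$$
*satisfies $\Psi(\ell(t),X)=R(y(t),E)$. Their weights are computable from $P,R,y_0,M$. Their widths are bounded in terms of $m$, $d'$ and the degrees.*

*Proof.* For $j\le d'$, let $\ell_j=\log(1+(y_j-y_{0,j})/M)$, and let $\ell_{d'+1}=t$. Both $\dot\ell_j=e^{-\ell_j}P_j/M$ and $R$ are rational linear combinations of functions $e^\varphi$, where
$$\varphi=\sum_{j\le d'}a_j\ell_j+\sum_{j=0}^m b_j\log E_j,\qquad a_j\in\mathbb Z,\quad b_j\in\mathbb Z_{\ge0}.$$
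Each $\varphi$ is a rational affine function of $(\ell,X)$, and $\varphi\le0$ at time zero. The bound on $y$ lets us compute an integer $B\ge1$ such that $\dot\varphi\le B$ for all the exponents that occur. Hence $\varphi\le Bt$.

Put $M'=2\cdot3^B$ and define the last state by
$$\ell_*=\log\Big(1-\frac{e^{Bt}-1}{M'}\Big)\in[-\log2,0].$$
Then $e^{Bt}=1+M'-M'e^{\ell_*}$, so
$$e^\varphi=(1+M')e^{\varphi-Bt}-M'e^{\varphi-Bt+\ell_*}.\tag{11}$$
When $\varphi\le Bt$, both exponents on the right are nonpositive. Since $e^z=1+\mathrm{ELU}(z)$ for $z\le0$, two ELU units evaluate $e^\varphi$ exactly.

It remains to generate $\ell_*$. We have
$$\dot\ell_*=-\frac{B}{M'}e^{Bt-\ell_*}=B-B\Big(1+\frac1{M'}\Big)e^{-\ell_*}.$$
The first expression shows that $-\dot\ell_*\le B$, so $-\ell_*\le Bt$. Thus (11) also applies to $\varphi=-\ell_*$.

We have written all the required functions as networks along the intended solution. These networks are Lipschitz, so uniqueness identifies their solution with the intended one. ∎

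*Completion of the proof.* Let $m=2r+5$ and $d'=2m+2d+2$. Set $n=m+d'+3$, which is even, and use this $n$ in (10). Split the first $m$ coordinates of $X$ as $(X_1,v,z)$, with $v\in\mathbb R^{2r}$ and $z\in\mathbb R^4$.

*Generating the integrand.* With $E$ as in Lemma 4, define
$$\mu_j(t)=\frac1{1+t(E_j-1)}\quad(0\le j\le m),\qquad \nu_j(t)=\log\frac{\mu_0(t)}{\mu_j(t)}\quad(1\le j\le m).$$
These functions satisfy
$$\dot\mu_j=-(E_j-1)\mu_j^2,\qquad \dot\nu_j=(E_j-1)\mu_j-(E_0-1)\mu_0 .$$
The number $e^{\nu_j(t)}$ is a convex combination of $1$ and $e^{X_j}$. So $\nu(t)$ stays in the unit ball while moving from $0$ to $(X_1,v,z)$.

Let $\tilde v(t)$ be the part of $\nu(t)$ that ends at $v$. Evaluate $Y_N$ along the path $(t,s(\tilde v(t)))$ in $D$, which starts at the origin. The $d'$ real functions
$$y=(t,\mu,\nu,\operatorname{Re}Y_N,\operatorname{Im}Y_N)$$
solve a system of the kind required by Lemma 4. Its degree and the bound $M$ can be chosen independently of $N$.

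For any fixed rational polynomial $F$, the function
$$\phi(t)=t\,F\big(\nu(t),\ \lambda(\|\tilde v(t)\|^2)^{r-1}\operatorname{Re}H_N(t,s(\tilde v(t)))\big)$$
is a polynomial in $y$. It satisfies $\phi(0)=0$ and $\phi(1)=F(X_1,v,z,g_N(v))$. Its derivative is a polynomial $R(y,E)$, so Lemma 4 evaluates $\dot\phi$ by a network.

Store $\ell$ as $x-x(0)$ in coordinates $m+1,\dots,m+d'+2$. Keep all other coordinates except $x_1$ constant. Fix a rational $\eta>0$ with $\eta|g_N|\le\min(\gamma,1-\gamma)$ for all $N$. The two families differ only in $F$ and in the equation for $x_1$.

*Failure probability.* Take
$$F(X_1,v,z,g)=(\gamma+\eta g)\|z\|^2-z_1^2-z_2^2 .$$
Compute a positive integer $L\ge\sup|\dot\phi|$, and set $\dot x_1=2-X_1+\dot\phi/L$. Then $x_1$ is nondecreasing and $x_1(1)=2+\phi(1)/L$. So the trajectory fails exactly when $\phi(1)>0$.

Given the other coordinates, $z$ is uniform in a four-dimensional ball. Hence $(z_1^2+z_2^2)/\|z\|^2$ is uniform on $[0,1]$ and independent of $v$. By Lemma 3,
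$$\Pr(\text{failure})=\mathbb E[\gamma+\eta g_N(v)]=\gamma+\eta c_0I_N .$$

*Volume.* Take $F=\eta gX_1$ and $\dot x_1=\dot\phi$. Then $\chi$ is the composition of two maps. The first translates the auxiliary coordinates by a function of $X_1,\dots,X_m$, and preserves volume. The second multiplies $X_1$ by $1+\eta g_N(v)>0$. Neither changes $v$, so Fubini's theorem and Lemma 3 give
$$\operatorname{Vol}\chi(\mathcal B_0)=(1+\eta c_0I_N)\operatorname{Vol}\mathcal B_0 .\qquad∎$$

### Proof of Theorem 3 (Polynomial Flows)

We use constant states $v\in\mathbb R^{2r}$ and $z\in\mathbb R^4$, a vector $y\in\mathbb C^{d+2}$, and two real states $\xi_1,\xi_2$. The real dimension is $n=2r+2d+10$, and we use this $n$ in (10).

*The auxiliary system.* Along the path $(t,t\,s(v))$, the vector
$$y=\big(t\lambda(\|v\|^2)^{r-1}H_N,\ t,\ Y_N-Y_N(0)\big)$$
solves a system $\dot y=P_N(y,v)$, with $y(0)=0$ and $\operatorname{Re}y_1(1)=g_N(v)$. Here $P_N$ is a polynomial map over $\mathbb Q(i)$ that does not involve $\bar y$. For $\|v\|\le1$, these solutions have norm at most $M-1$, for an integer $M$ independent of $N$.

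By Grönwall's inequality, we can compute a rational $\delta=\delta_N>0$ such that all solutions with $\|y(0)\|\le\delta$ exist on $[0,1]$ and have norm at most $M$. We take the real and imaginary parts of $y/\delta$ as state coordinates, so that $X\in\mathcal B_0$ implies $\|y(0)\|\le\delta$.

The value $y_1(1)$ is holomorphic in $y(0)$. The distribution of $X$ is invariant under $y(0)\mapsto e^{i\theta}y(0)$. Averaging over $\theta$ and using the mean value property replaces $y(0)$ by $0$. By Lemma 3,
$$\mathbb E\operatorname{Re}y_1(1)=\mathbb E\,g_N(v)=c_0I_N .\tag{12}$$

*Probability.* Let $\eta=\min(\gamma,1-\gamma)/M$ and
$$F_N=(\gamma+\eta\operatorname{Re}y_1)\|z\|^2-z_1^2-z_2^2.$$
The ratio $(z_1^2+z_2^2)/\|z\|^2$ is uniform on $[0,1]$ and independent of $(v,y(0))$. By (12), the required probability is $\gamma+\eta c_0I_N$.

*Volume.* Put $G(t)=\operatorname{Re}(y_1(t)-y_1(0))$. Then $|G|\le2M$, and $\dot G$ is a rational polynomial in the state. With $c=1/(8M)$, set
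$$\dot\xi_1=-c(1+\xi_1)^2\dot G .$$
The solution is $1+\xi_1(t)=(1+\xi_1(0))/J(t)$, where
$$J(t)=1+c(1+\xi_1(0))G(t)\ge\tfrac12 .$$
Let $\Delta$ be the divergence of the real system defined so far, which does not involve $\xi_2$. Set
$$\dot\xi_2=\big(c(1+\xi_1)\dot G-\Delta\big)\xi_2 .$$
This equation is linear in $\xi_2$, so all solutions from $\mathcal B_0$ exist on $[0,1]$.

The total divergence is $c(1+\xi_1)\dot G=\dot J/J$. By Liouville's formula, the injective map $\chi$ has Jacobian determinant $J(1)$. Symmetry of the ball gives $\mathbb E[\xi_1(0)G(1)]=0$ and $\mathbb E\,y_1(0)=0$. Therefore, by (12),
$$\operatorname{Vol}\chi(\mathcal B_0)/\operatorname{Vol}\mathcal B_0=\mathbb E\,J(1)=1+c\,c_0I_N .\qquad∎$$

### Proof of Theorem 4 (Bounded Inputs)

Let $k$ be the number of unknowns in (2), and let $q\ge1$ bound the degree of $Q$ in them. Define the integer form
$$Q_N(a_0,\dots,a_k)=a_0^q\,Q(N,a_1/a_0,\dots,a_k/a_0).$$
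Let $\xi=(\epsilon,a,w,p)\in\mathbb R\times\mathbb R^{k+1}\times\mathbb C^{k+1}\times\mathbb C^{k+1}$, regarded as a real vector, and put $K=2q+4$. We use five homogeneous polynomials:
$$\begin{aligned}
F_1&=\epsilon^{2q}\big(\epsilon^2-(a_0-6\epsilon)^2\big),&
F_2&=\sum_j|\epsilon p_j-ia_j(w_j+\epsilon)|^2,\\
F_3&=2\operatorname{Re}\sum_j\bar w_jp_j,&
F_4&=Q_N(a)^2,\qquad F_5=\|\xi\|^K .
\end{aligned}$$

*Approximation by networks.* For each $1\le l\le K$, choose a rational $b$ in the given interval with $\sigma^{(l)}(b)\ne0$. Solving a Vandermonde system and rescaling gives rationals $\beta_j$ with
$$\sum_{j=0}^K\beta_j\sigma(b+jt)=\kappa t^l+O(|t|^{K+1}),\qquad 1\le\kappa\le2 .$$
The rational forms of degree $l$ have a basis of $l$-th powers of rational linear forms. We thus obtain networks of fixed width with
$$\hat F_j=\kappa_jF_j+O(\|\xi\|^{K+1}),\qquad 1\le\kappa_j\le2 .$$
Only $\hat F_4$ depends on $N$. Its output weights are linear in the coefficients of $Q_N^2$, so its error constant has a computable bound.

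Fix a rational $\rho\in(0,1]$, independent of $N$, such that on $\|\xi\|\le2\rho$ these expansions are valid and $\frac12\|\xi\|^K\le\hat F_5\le3\|\xi\|^K$. Compute a positive integer $M$ such that, on this ball, the absolute errors of $\hat F_1,\dots,\hat F_4$ sum to at most $\frac M2\|\xi\|^K$. For a rational $\eta\in(0,1]$ chosen below, let
$$\mathcal N=\eta\hat F_1-\hat F_2-\hat F_3-\hat F_4-M\hat F_5 .$$

*The system.* Set $(\epsilon,a)=\rho(X_2,\dots,X_{k+3})$, and keep these coordinates constant. Store $w$ as $x-x(0)$ in $2k+2$ further coordinates, with $\dot w=p=\rho u$. Then $w(0)=0$ and $\|\xi\|\le2\rho$ at all times.

Compute a positive integer $L$ that bounds $|\mathcal N|$ on this ball, and set
$$\dot x_1=2-X_1+\mathcal N(\xi)/L.$$
The coordinate $x_1$ is nondecreasing, so a trajectory fails exactly when $\int_0^1\mathcal N>0$.

Since $\int_0^1F_3=\|w(1)\|^2$, our choice of $M$ gives
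$$\mathcal J-4M\sup_t\|\xi\|^K\ \le\ \int_0^1\mathcal N\ \le\ \mathcal J,\tag{13}$$
where
$$\mathcal J=\eta\kappa_1F_1-\kappa_2\int_0^1F_2-\kappa_3\|w(1)\|^2-\kappa_4Q_N(a)^2 .$$

*A solution gives a failure.* Suppose $Q(N,m)=0$. Take $a=2\pi\epsilon(1,m)$ and $w_j(t)=\epsilon(e^{ia_jt/\epsilon}-1)$. For small $\epsilon>0$, the initial state and the input are admissible, and $\|\xi\|=O(\epsilon)$.

The three penalties in $\mathcal J$ vanish, and $F_1=(1-(2\pi-6)^2)\epsilon^{2q+2}>0$. Since $K>2q+2$, the lower bound in (13) is positive for small $\epsilon$.

*A failure gives a solution.* Suppose $\int_0^1\mathcal N>0$. Then $\mathcal J>0$, so $F_1>0$. Hence $0<|\epsilon|\le1$, and $\omega=a/\epsilon$ satisfies $5<\omega_0<7$. With $\theta=\sqrt{2\eta}$, we also have
$$\max\Big(\int_0^1F_2,\ \|w(1)\|^2,\ Q_N(a)^2\Big)\le\theta^2\epsilon^{2q+2}.\tag{14}$$
The derivative of $e^{-i\omega_jt}(w_j+\epsilon)$ has modulus at most $\sqrt{F_2}/|\epsilon|$. By Cauchy–Schwarz and (14),
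$$|e^{-i\omega_j}(w_j(1)+\epsilon)-\epsilon|\le\theta|\epsilon|^q .$$
The bound on $w(1)$ now gives $|e^{i\omega_j}-1|\le2\theta|\epsilon|^{q-1}$. So there is a vector $\hat m\in\mathbb Z^{k+1}$ with
$$\|\omega-2\pi\hat m\|_\infty\le\pi\theta|\epsilon|^{q-1}.$$
Assume $\pi\theta\le1$. Then $\hat m_0=1$, and both $\omega$ and $2\pi\hat m$ have maximum norm at most $2/|\epsilon|$.

Let $\Lambda$ be the sum of the absolute values of the coefficients of $Q_N$. By (14) and homogeneity, $|Q_N(\omega)|\le\theta$. The mean value theorem yields
$$|Q_N(\hat m)|\le|Q_N(2\pi\hat m)|\le\theta+q\Lambda\Big(\frac2{|\epsilon|}\Big)^{q-1}\pi\theta|\epsilon|^{q-1}=\theta\,(1+\pi q2^{q-1}\Lambda).$$
Choose $\eta$, computably from $N$, so that $\pi\theta\le1$ and the right-hand side is less than one. The integer $Q_N(\hat m)=Q(N,\hat m_1,\dots,\hat m_k)$ is then zero, so $N\in S$. ∎
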